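# Correlation Is Free for Batch-wise Variational Bayes: Well-Conditioned Gaussian Designs with Random Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wang and Liang (2016) proposed a batch-wise variational algorithm for spike-and-slab regression and argued that it tolerates correlated predictors better than the component-wise algorithm. We prove a sharp form of this claim when $p/n\to\infty$ and $\log p=o(n)$. The design is Gaussian, with an unknown correlation matrix of bounded condition number. The signal-to-noise ratio is bounded, and at most $n$ nonzero coefficients occupy uniformly random positions. We run a slightly modified batch-wise algorithm from the empty model for a fixed number of iterations. Its squared error is asymptotically the energy of the coefficients below an explicit threshold, up to an arbitrarily small change in one constant. This formula does not involve the correlation matrix. For each such matrix we prove a matching lower bound for polynomial estimators of degree up to a small power of $\min\{p/n,\ n/\log^2(p/n)\}$. Finally, we give examples, with $p$ superpolynomial in $n$, in which the component-wise algorithm permanently misses a quarter of the relevant variables at an arbitrarily large multiple of the batch-wise sample size.

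## 1. Introduction

Suppose that a response is modelled as
$$Y=X_1\beta_1+\cdots+X_p\beta_p+\text{noise},$$
where $p$ is much larger than the sample size $n$ and most coefficients vanish. A spike-and-slab prior yields a posterior distribution over sub-models, and mean-field variational Bayes (VB) approximates it at low cost. In applications such as genetic association studies, the main difficulty is correlation. An irrelevant predictor can stand in for a relevant neighbor and keep it out of the model.

There are two natural ways to compute the approximation. The *component-wise* algorithm of Carbonetto and Stephens (2012) updates one variable at a time. The *batch-wise* algorithm of Huang, Wang and Liang (2016), henceforth HWL, updates all slab means by one linear solve. HWL gave a heuristic argument and simulations suggesting that the second scheme is more robust to correlation.

Their consistency theorem does not settle this question. It assumes $\|H_1H_2\|<1$, where $H_1$ and $H_2$ project onto the spans of the relevant and irrelevant columns. For a nondegenerate Gaussian design with at least $n$ irrelevant columns, $H_2$ is the identity and the assumption fails.

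We ask how much correlation costs each algorithm. For well-conditioned Gaussian designs and randomly placed coefficients, under conditions (C1)–(C5) below, there are three answers.

1. It costs the batch-wise algorithm nothing, even in the leading constant (Theorem 2).
2. No low-degree polynomial estimator can improve on the batch-wise risk, even if it knows the correlation matrix (Theorem 4).
3. It can cost the component-wise algorithm an arbitrarily large factor in sample size (Theorem 5).

For example, suppose that $s\to\infty$ coefficients of equal magnitude explain a fixed fraction $R^2\in(0,1)$ of the variance. For every admissible correlation matrix, the first two results locate the transition at
$$n=\frac{2s\log(p/n)}{R^2}.$$

Earlier theory for VB addresses different questions. Ormerod, You and Müller (2017) analyze the iterates in fixed dimension. Ray and Szabó (2022) obtain contraction rates for the global variational optimum, and observe that coordinate ascent is sensitive to the update order. Pati (2026) compares the stability of sequential and parallel coordinate updates.

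The closest sharp results concern independent predictors. Takeuchi (2024) derives a state evolution and a reconstruction threshold for Bayesian message passing. Gamarnik and Zadik (2022) and Bandeira et al. (2022) give evidence of a computational barrier at sample sizes of order $s\log(p/s)$. The existence of such a threshold for independent predictors is not our contribution. Our contribution is that, in the setting above, correlation changes neither the achievable risk nor the low-degree limit.

For correlated predictors, the Lasso thresholds of Wainwright (2009) depend on the covariance and require incoherence. Candès and Plan (2009) treat random supports under a small-coherence condition. Chandrasekaran, Meka and Stavropoulos (2025) allow essentially arbitrary designs with random supports, using a sample size of order $s^4$ up to logarithms. We borrow from Ji and Jin (2012) the idea that rare signals split a correlated problem into separate local problems. In our setting the correlation matrix need not be sparse, and the undetected signals contribute to the noise at leading order.

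Section 2 describes the algorithms, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

### 1.1 Notation

Throughout,
$$\ell=\log(p/n),\qquad k=n/\ell .$$
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_\Sigma^2=x^T\Sigma x$. The Euclidean norm of the $\lceil k\rceil$ largest entries of $x$, in absolute value, is $\|x\|_{(k)}$. The restriction $x_S$ is padded with zeros when needed. "With high probability" (w.h.p.) means with probability tending to one.

## 2. Variational Approximation

### 2.1 The Model

We observe
$$y=X\beta+\sigma\xi,\qquad \xi\sim N(0,I_n),$$
with $\xi$ independent of $X$, and put $G=X^TX/n$. The working prior is
$$\beta_j\mid\gamma_j\sim\gamma_jN(0,v_1\sigma^2)+(1-\gamma_j)\delta_0,\qquad \gamma_j\overset{\text{i.i.d.}}{\sim}\operatorname{Bern}(\theta).$$
It enters the algorithms through
$$\omega=\frac1{nv_1},\qquad L=\log(1+nv_1)-2\operatorname{Logit}\theta .$$

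### 2.2 Updating Equations

Under the variational distribution the coordinates are independent. Coordinate $j$ is normal with mean $\mu_j$ with probability $\phi_j$, and is zero otherwise. Let $\Phi=\operatorname{diag}(\phi)$, so that the variational mean is $b=\Phi\mu$. With the slab variances optimized and a flat prior on $\sigma^2$, both algorithms use
$$\hat\sigma^2=\frac1n\|y-Xb\|^2+\sum_j(1-\phi_j+\omega)\phi_j\mu_j^2,\tag{1}$$
$$\operatorname{Logit}\phi_j=-\frac L2+\frac{n(1+\omega)\mu_j^2}{2\hat\sigma^2}.\tag{2}$$
The predictors are standardized in the population, and $n$ stands in for $\|X_j\|^2$.

### 2.3 Algorithm 1: Component-wise VB

Start from $\mu=\phi=0$ and $\hat\sigma^2=\|y\|^2/n$. In each sweep, for $j=1,\dots,p$, set
$$\mu_j=\frac{X_j^T\big(y-\sum_{l\ne j}X_lb_l\big)}{n(1+\omega)}$$
and update $\phi_j$ by (2). Apply (1) at the end of the sweep.

### 2.4 Algorithm 2: Batch-wise VB

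Start from $\phi^0=0$. For $t=0,1,\dots$, compute $\mu^t$ from
$$\big[(1+\omega)I-\Phi^t+G\Phi^t\big]\mu^t=X^Ty/n.\tag{3}$$
Put $b^t=\Phi^t\mu^t$, compute $\hat\sigma_t^2$ by (1), and compute $\phi^{t+1}$ by (2). The matrix in (3) is invertible: with $E=(1+\omega)I-\Phi^t$ it equals $(I+G\Phi^tE^{-1})E$, and a product of two positive semidefinite matrices has nonnegative eigenvalues.

Equations (2) and (3) are those of HWL, with their unadjusted slab variance. We change the schedule in four ways:

- we start from the empty model;
- we update $\hat\sigma^2$ directly after $\mu$;
- we hold $\theta$ fixed;
- we never freeze an inclusion probability.

## 3. Asymptotic Analysis

### 3.1 A Single Correlated Pair

We begin with an illustration that ignores sampling error. Let $X_2$ have coefficient $A>0$, and let $X_1$ be an irrelevant proxy with correlation $\rho$. For large $L$, rule (2) acts as a threshold on $|\mu_j|$, at some level $\tau$.

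Suppose that $(1-\rho^2)A<\tau<\rho A$. Algorithm 1 admits $X_1$ with $\mu_1=\rho A$. It then computes $\mu_2=(1-\rho^2)A$ and rejects $X_2$, and every later sweep does the same. Algorithm 2 admits both variables. Its next solve returns $(0,A)$, and the proxy leaves. If instead $A<\tau$, neither variable enters.

Thus Algorithm 2 keeps $X_2$ exactly when $A>\tau$, whatever the value of $\rho$.

### 3.2 The General Case

We use the following conditions. The constants $\kappa$, $\sigma_0$ and $\lambda$ are fixed, and all other quantities may vary with $n$.

**(C1)** *Design.* The rows of $X$ are i.i.d. $N(0,\Sigma)$, with $\Sigma_{jj}=1$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

**(C2)** *Dimension.* $p/n\to\infty$ and $\log p=o(n)$. Equivalently, $\ell\to\infty$ and $k\to\infty$.

**(C3)** *Coefficients.* The vector $\beta$ is a uniformly random permutation, independent of $(X,\xi)$, of a deterministic vector $a$ with $s\le n$ nonzero entries.

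**(C4)** *Noise.* $\sigma^2+\|a\|^2=1$ and $\sigma\ge\sigma_0>0$.

**(C5)** *Prior.* $nv_1\to\infty$ and $L/\ell\to\lambda\in(2,\infty)$.

Condition (C1) allows large pairwise correlations and dense $\Sigma$. Condition (C3) places no restriction on signs or relative magnitudes. The equality in (C4) is a choice of units, since both algorithms are scale equivariant. Condition (C5) holds, for instance, when $\theta=1/2$ and $nv_1=(p/n)^\lambda$. This choice requires no knowledge of $\Sigma$, $\sigma$ or $s$.

The first result describes one iteration.

**Lemma 1.** *Assume (C1)–(C5). Fix $t\ge0$ and $\varepsilon\in(0,1)$, and put $\tau_t^2=\lambda\hat\sigma_t^2/k$. Up to $o_P(1)$ terms,*
$$\|b^t-\beta\|^2=\|b^t-\beta\|_\Sigma^2=\sum_j(1-\phi_j^t)^2\beta_j^2,\qquad \hat\sigma_t^2=\sigma^2+\sum_j(1-\phi^t_j)\beta_j^2.\tag{4}$$
*Moreover,*
$$\sum_{|\beta_j|\ge(1+\varepsilon)\tau_t}(1-\phi_j^{t+1})\beta_j^2+\sum_{|\beta_j|\le(1-\varepsilon)\tau_t}\phi_j^{t+1}\beta_j^2=o_P(1).\tag{5}$$

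This leads to a scalar recursion. For $x>0$, define
$$F_x(T)=\sigma^2+\sum_ra_r^2\,\mathbf 1\Big\{a_r^2\le \frac{xT\log(p/n)}{n}\Big\},$$
$$T_x=\max\{T\in[\sigma^2,1]:F_x(T)\ge T\}.$$
Since $F_x$ is nondecreasing, $T_x$ is its largest fixed point. It does not depend on $\Sigma$.

**Theorem 2 (Risk of Batch-wise VB).** *Assume (C1)–(C5). Fix $0<\lambda_-<\lambda<\lambda_+$ and an integer $t>4\log(1/\sigma_0)/\log(\lambda_+/\lambda)$. Let $E_t$ be any of $\|b^t-\beta\|^2$, $\|b^t-\beta\|_\Sigma^2$ and $\hat\sigma_t^2-\sigma^2$. Then*
$$T_{\lambda_-}-\sigma^2-o_P(1)\ \le\ E_t\ \le\ T_{\lambda_+}-\sigma^2+o_P(1).$$

For variable selection, let $\gamma_j^*=\mathbf 1\{\beta_j\ne0\}$ and
$$n^*=2\log(p/n)\,\max_{r:\,a_r\ne0}\frac{\sigma^2+\sum_{i:\,|a_i|\le|a_r|}a_i^2}{a_r^2}.$$

**Corollary 3 (Variable Selection).** *Assume (C1)–(C5). Suppose that $n\ge(1+\varepsilon)n^*$ and $\lambda<2(1+\varepsilon)$ for a fixed $\varepsilon>0$. For every sufficiently large fixed $t$,*
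$$\|b^t-\beta\|=o_P(1),\qquad\sum_j|\phi_j^t-\gamma_j^*|=o_P(k).$$
*In particular, if $n=O(s\ell)$, the expected number of selection errors under the variational distribution is $o_P(s)$.*

An estimator that knew $\Sigma$ might hope to do better. The next theorem excludes this for low-degree polynomials, a standard proxy for efficient algorithms (Schramm and Wein, 2022).

**Theorem 4 (Low-Degree Optimality).** *Assume (C1)–(C4), and fix $\lambda_0\in(0,2)$. There is a constant $c>0$ with the following property. Suppose that $1\le D\le(p/n)^c$ and $D^7\ell^2=o(n)$. Let $f(X,y)\in\mathbb R^p$ be a polynomial map of degree at most $D$, whose coefficients may depend on $(\Sigma,a,\sigma)$. Then*
$$\min\big\{\mathbb E\|f-\beta\|^2,\ \mathbb E\|f-\beta\|_\Sigma^2\big\}\ \ge\ T_{\lambda_0}-\sigma^2-o(1).$$

We may take $\lambda_+$ and $\lambda_0$ arbitrarily close to 2. The two theorems therefore match up to an arbitrarily small relative change in $n/\ell$, for each $\Sigma$ separately.

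When the nonzero coefficients have equal magnitude, $n^*=2s\ell/(1-\sigma^2)$. Above $(1+\varepsilon)n^*$, Algorithm 2 with $\lambda$ near 2 is consistent. Below $(1-\varepsilon)n^*$ we have $T_{2(1-\varepsilon)}=1$, so no polynomial covered by Theorem 4 improves asymptotically on the zero estimator.

### 3.3 The Drawback of Algorithm 1 under Correlation

**Theorem 5.** *Fix $C\ge9$ and $\rho\in(0,1)$ with $(1-\rho^2)^2\le1/(6C)$. Assume (C1)–(C5), with any $\lambda>2$, in the following setting.*

- *The matrix $\Sigma$ is block diagonal, with $2\times2$ blocks of correlation $\rho$.*
- *We have $\sigma^2=1/2$ and $s=2h$. There are $h$ entries of $a$ equal to $\sqrt{2/(5h)}$ and $h$ entries equal to $\sqrt{1/(10h)}$.*
- *We have $h\to\infty$, $h=o(\ell)$ and $n/n^*\to C$.*

*Then w.h.p., simultaneously after all sweeps of Algorithm 1, at least $(1/4-o(1))s$ relevant variables have $\phi_j=o(1)$.*

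Here $n^*=12h\ell$, so $p$ is superpolynomial in $n$. On the same data, Corollary 3 gives $o_P(s)$ selection errors for Algorithm 2 whenever $2<\lambda<2C$. The factor $C$ can be of order $\kappa^2$, and no prior satisfying (C5) removes it.

## 4. Conclusions

For well-conditioned Gaussian designs with random supports, the batch-wise solve removes the effect of correlation at leading order. The resulting risk is optimal among low-degree estimators, while the component-wise algorithm can fall far short of it.

The results have definite limits. Theorem 2 concerns a fixed number of iterations, not the limit $t\to\infty$ at fixed $n$. Corollary 3 gives almost full recovery, not exact recovery. Theorem 4 is evidence of computational hardness, not a bound for all polynomial-time algorithms. We make no claim for adversarially placed supports or diverging condition numbers.

## Appendix A. Auxiliary Lemmas

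We use standard bounds on the singular values of Gaussian matrices (Davidson and Szarek, 2001) without further comment. Lemmas 6–9 assume (C1)–(C4). Let $\mathcal U$ be the set of vectors $u$ with each $u_j$ between $0$ and $\beta_j$.

### A.1 The Correlation Matrix on a Random Support

**Lemma 6.** *Let $\varrho\to0$ with $\varrho p/n\to\infty$. There are random sets $P'\subset P$, independent of $(X,\xi)$, with $P'$ a function of $P$, such that w.h.p.*
$$|P|=(1+o(1))\varrho p,\qquad |P\setminus P'|\le2\varrho^{1/8}|P|,\qquad\|\Sigma_{P'P'}-I\|\le\varrho^{1/4}.$$
*Given $P$ with $|P|\ge s$, the nonzero entries of $\beta$ are uniformly placed in $P$. Moreover, $\|\beta_{P\setminus P'}\|=o_P(1)$ and*
$$\sup_{u\in\mathcal U}\big|\|u\|_\Sigma^2-\|u\|^2\big|=o_P(1).\tag{6}$$

*Proof.* Include each index in $P$ independently with probability $\varrho$. Place the nonzero entries uniformly in $P$, or in $\{1,\dots,p\}$ if $|P|<s$. By symmetry, $\beta$ has the law in (C3).

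We follow the restriction method of Bourgain and Tzafriri (1987). Write $\|A\|_{\infty\to1}=\max x^TAx'$, with the maximum over sign vectors. We use two published facts.

- If $A$ is symmetric with zero diagonal, then, for an absolute constant $C$ (Rudelson and Vershynin, 2007),
$$\mathbb E\|A_{PP}\|_{\infty\to1}\le C\Big(\varrho^2\|A\|_{\infty\to1}+\varrho^{3/2}\sum_j\|A_{\cdot j}\|\Big).$$
- For any real matrix $B$, Grothendieck's factorization (Pisier, 2012) gives probability vectors $\pi,\pi'$ such that, for all $x,x'$,
$$|x^TBx'|\le2\|B\|_{\infty\to1}\Big(\sum_i\pi_ix_i^2\Big)^{1/2}\Big(\sum_i\pi'_ix_i'^2\Big)^{1/2}.$$

For $A=\Sigma-I$, the first fact gives $\|A_{PP}\|_{\infty\to1}=O_P(\varrho^{1/2}|P|)$. Apply the second to $A_{PP}$, and delete the indices with $\max(\pi_i,\pi_i')>\varrho^{-1/8}/|P|$. At most $2\varrho^{1/8}|P|$ indices are deleted, and the remaining matrix has norm $O_P(\varrho^{3/8})$.

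Given $P$ with $|P|\ge s$, the mean of $\|\beta_{P\setminus P'}\|^2$ is at most $2\varrho^{1/8}$. Finally, w.h.p. the left side of (6) is at most $\varrho^{1/4}+3\kappa\|\beta_{P\setminus P'}\|$. ∎

Put $\eta=\ell^{-1/4}$ and $S=\{j:|\beta_j|>\eta/\sqrt k\}$. For $j\in S$, define the *cluster*
$$C_j=\{i:|\Sigma_{ij}\beta_j|>\eta/\sqrt k\},$$
which contains $j$, and let $N=\bigcup_jC_j$. Since $\sum_i\Sigma_{ij}^2\le\kappa^2$,
$$|S|\le|N|\le\kappa^2k\sqrt\ell=o(n).$$

Call $i\in N$ *private* if it belongs to exactly one cluster $C_j$, and call $j$ its *owner*. Call $i$ *shared* otherwise. Let $\beta^\circ$ be the restriction of $\beta$ to the private indices in $S$. For $u\in\mathcal U$, put $\bar u_i=\Sigma_{ij}u_j$ if $i$ is private with owner $j$, and $\bar u_i=0$ otherwise.

**Lemma 7.** *We have $\|\beta_S-\beta^\circ\|=o_P(1)$ and $\sup_{u\in\mathcal U}\|\Sigma u-\bar u\|_{(k)}=o_P(1)$.*

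*Proof.* Split the numbers $\Sigma_{ij}\beta_j$ into large and small ones, according to whether their magnitude exceeds $\eta/\sqrt k$.

*Large entries.* Let $x_{ij}$ be the magnitude of a large entry, and zero for a small one. For shared $i$, Cauchy–Schwarz gives
$$\Big(\sum_jx_{ij}\Big)^2\le2\sum_{j\ne j'}x_{ij}^2\mathbf 1\{x_{ij'}>0\}.$$
Two given entries of $a$ occupy two given positions with probability $1/(p(p-1))$. Hence the right side has mean at most $2\kappa^2\cdot\kappa^2k\eta^{-2}/(p(p-1))$, and its sum over $i$ is $o_P(1)$. This controls the large entries at shared indices. It also proves the first claim, since $x_{ii}=|\beta_i|$ for $i\in S$.

*Small entries.* Let $J_r$ be the position of the nonzero entry $a_r$. Let $c_r(j)$ be the vector $a_r\Sigma_{\cdot j}$ with its large entries set to zero. It remains to show that
$$Z(J)=\sup_w\sum_r|\langle w,c_r(J_r)\rangle|$$
has vanishing mean, where $w$ ranges over $\lceil k\rceil$-sparse unit vectors.

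Let $J'_r$ be i.i.d. uniform positions, and let $U$ be the set of $r$ whose position is not repeated. Keep these positions and place the other entries uniformly, without repetition, among the remaining ones. The resulting placement $J$ is uniform and independent of $U$. Since $P(r\in U)\ge1/2$, Jensen's inequality given $J$ yields $\mathbb EZ(J)\le2\mathbb EZ(J')$.

Writing $c_r(j)$ as a full column minus its large part gives, for every $w$,
$$\sum_r\mathbb E|\langle w,c_r(J'_r)\rangle|\le\frac{\|a\|_1\|\Sigma w\|_1}{p}+\frac{\|w\|_1\kappa^2\sqrt k}{\eta p}\le\kappa\sqrt{\frac np}+\frac{2\kappa^2k}{\eta p}\to0.$$
Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) therefore give
$$\mathbb EZ(J')\le o(1)+4\mathbb E\|Y\|_{(k)},\qquad Y=\sum_r\zeta_rc_r(J'_r),$$
where the $\zeta_r$ are independent random signs. Since $\sum_r\mathbb E\,c_r(J'_r)_i^2\le\kappa^2/p$ for each $i$,
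$$\mathbb E\|Y\|_{(k)}^4\le2k\,\mathbb E\|Y\|_4^4\le2k\Big(\frac{\kappa^2\eta^2}k+\frac{3\kappa^4}p\Big)\to0.\qquad∎$$

### A.2 The Gaussian Design

**Lemma 8.** *For each fixed $A\ge2$ there is $c>0$ such that w.h.p., for all $\phi\in[0,1]^p$ with $\sum_j\phi_j\le Ak$,*
$$\|X\Phi^{1/2}\|^2\le n/c,\qquad (1+\omega)I-\Phi+\Phi^{1/2}G\Phi^{1/2}\succeq cI.$$

*Proof.* Let $m=\lceil2Ak\rceil=o(n)$. For large $n$ there are at most $e^{3An}$ index sets of size $m$. A union bound gives $\|X_I\|\le A_1\sqrt n$ for all of them, for some constant $A_1$. The first claim follows because $\|X\Phi X^T\|$ is convex in $\phi$, and $\phi$ is a convex combination of indicators of sets of size at most $m$.

For a fixed unit vector $x$,
$$P(\|Xx\|\le2c_1\sqrt n)\le(4e\kappa c_1^2)^{n/2}\le e^{-4An}$$
if $c_1$ is a small enough constant. A $(c_1/A_1)$-net of an $m$-dimensional sphere has $e^{o(n)}$ points. Hence w.h.p. $\|Xx\|\ge c_1\sqrt n\|x\|$ for all $m$-sparse $x$.

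Let $H=\{j:\phi_j\ge1/2\}$, so that $|H|\le m$. The quadratic form of the second matrix at $x$ is at least $\frac12\|x_{H^c}\|^2+\|X\Phi^{1/2}x\|^2/n$. Also,
$$\frac{c_1}{\sqrt2}\|x_H\|\le\frac{\|X\Phi^{1/2}x\|}{\sqrt n}+A_1\|x_{H^c}\|.$$
These two inequalities give the second claim. ∎

Let $\mathcal U_0=\{u\in\mathcal U:u_{S^c}=\beta_{S^c}\}$. Put $r(u)=Xu+\sigma\xi$ and $\varsigma(u)=\|r(u)\|/\sqrt n$.

**Lemma 9.** *There are random vectors $z(u)$ such that, uniformly over $u\in\mathcal U_0$,*
$$\varsigma(u)^2=\sigma^2+\|u\|_\Sigma^2+o_P(1),\qquad\Big\|\frac{X^Tr(u)}n-\Sigma u-\frac{\varsigma(u)}{\sqrt n}z(u)\Big\|=o_P(1),$$
*and $\|z(u)_N\|=o_P(\sqrt n)$. For each fixed $x\ge0$,*
$$\sup_{u\in\mathcal U_0}\sum_i\big(|z_i(u)|-x\sqrt\ell\big)_+^2=O_P\big(pe^{-x^2\ell/2}+k\sqrt\ell\big).\tag{7}$$

*Proof.* Condition on $\beta$. The matrix $Z=(X\Sigma^{-1/2},\xi)$ is standard Gaussian. We have $r(u)=Z\tilde u$ with $\tilde u=(\Sigma^{1/2}u,\sigma)$. These vectors $\tilde u$ lie in a fixed subspace of dimension $d\le|S|+2=o(n)$. Let $\Pi$ be the projection onto it. Then $\|\Pi(Z^TZ/n-I)\Pi\|=o_P(1)$, which proves the first claim.

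Let $Z''$ be an independent copy of $Z$, and put $Z'=Z(I-\Pi)+Z''\Pi$. This matrix is standard Gaussian and independent of $Z\Pi$. Uniformly in $u$,
$$\frac{Z^Tr}{n}=\frac{\Pi Z^TZ\tilde u}n+\frac{Z'^Tr}n-\frac{\Pi Z''^Tr}n=\tilde u+\frac{Z'^Tr}n+O_P\big(\sqrt{d/n}\big).$$
Multiplying by $(\Sigma^{1/2},0)$ gives the second claim, with $z(u)=(\Sigma^{1/2},0)Z'^Tr/\|r\|$.

Given $Z\Pi$, we can write $z(u)=\Sigma^{1/2}He$, where $H$ is a standard Gaussian $p\times d$ matrix and $e=e(u)$ is a unit vector. Consider a function $\Psi(z)=\sup_w\{\langle w,z\rangle-\psi(w)\}$, with $w$ ranging over a subset of the unit ball. We have
$$\|\Sigma^{1/2}(we^T-w'e'^T)\|_F^2\le\|w-w'\|_\Sigma^2+\kappa\|e-e'\|^2.$$
The Sudakov–Fernique inequality for processes with equal means (Adler and Taylor, 2007) therefore yields
$$\mathbb E\sup_e\Psi(\Sigma^{1/2}He)\le\mathbb E\Psi(g)+\sqrt{\kappa d},\qquad g\sim N(0,\Sigma).$$
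Take first $\Psi(z)=\|z_N\|$, for which $\mathbb E\Psi(g)^2=|N|$. Then take $\Psi$ to be the distance to the cube $[-x\sqrt\ell,x\sqrt\ell]^p$, for which $\mathbb E\Psi(g)^2\le pe^{-x^2\ell/2}$. These choices give the last two claims. ∎

### A.3 A Low-Degree Bound for a Negative Spike

The next lemma adapts the cumulant method of Schramm and Wein (2022).

**Lemma 10.** *Let $v$ consist of independent blocks $v_b$, with $\|v_b\|^2\le\alpha$ and $\|v\|^2=1-\delta$ for a constant $\delta>0$. Put $q_b=\mathbb E|\langle v_b,v_b'\rangle|$, where $v'$ is an independent copy, and $q=\sum_bq_b$. Given $v$, let $W$ have at most $n$ i.i.d. rows with law $N(0,I-vv^T)$. If*
$$D^7n\alpha\max(q,\alpha)\le\delta^2/2,$$
*then every polynomial map $f$ of degree at most $D$ satisfies $\mathbb E\|f(W)-v\|^2\ge\|v\|^2-2q$.*

*Proof.* For a matrix $t$ near zero, of the same shape as $W$, expand in multi-indices $\nu$:
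$$K(t)=\frac{\mathbb E[ve^{\langle t,W\rangle}]}{\mathbb Ee^{\langle t,W\rangle}}=\frac{\mathbb E[ve^{-\|tv\|^2/2}]}{\mathbb Ee^{-\|tv\|^2/2}}=\sum_\nu c_\nu t^\nu .$$
Since $I-vv^T\succeq\delta I$, we may write $W=\sqrt\delta Z+W'$, with $Z$ standard Gaussian and independent of $(v,W')$. Using monic Hermite polynomials, define
$$h=\sum_{|\nu|\le D}c_\nu\delta^{-|\nu|/2}\mathrm{He}_\nu(Z).$$
Then $\mathbb E[he^{\langle t,W\rangle}]=\big(\sum_{|\nu|\le D}c_\nu t^\nu\big)\mathbb Ee^{\langle t,W\rangle}$. This agrees with $\mathbb E[ve^{\langle t,W\rangle}]$ through order $D$, so $\mathbb E\langle f,v\rangle=\mathbb E\langle f,h\rangle$. Completing the square gives
$$\mathbb E\|f-v\|^2\ge\|v\|^2-\mathbb E\|h\|^2,\qquad \mathbb E\|h\|^2=\sum_{|\nu|\le D}\delta^{-|\nu|}\nu!\,\|c_\nu\|^2.$$

Only even degrees occur in $K$. The part of degree $2r$ is the joint cumulant of $v$ with $r$ copies of $-\|tv\|^2/2$, divided by $r!$. Let $\mathcal K_r$ be the tensor with entries
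$$\operatorname{cum}(v_{j_0},v_{j_1}v_{j_2},\dots,v_{j_{2r-1}}v_{j_{2r}}).$$
Each $c_\nu$ with $|\nu|=2r$ collects $(2r)!/\nu!$ ordered monomials. By Cauchy–Schwarz,
$$\sum_{|\nu|=2r}\nu!\,\|c_\nu\|^2\le\frac{(2r)!}{4^r(r!)^2}\,n^r\|\mathcal K_r\|_F^2\le n^r\|\mathcal K_r\|_F^2.$$

Split $\mathcal K_r$ according to the list of blocks $(b_0,\dots,b_{2r})$ containing its indices. On the $m$ distinct blocks in a list, draw the $r$ edges $\{b_{2l-1},b_{2l}\}$. If this graph is disconnected, the cumulant vanishes by independence. So we may assume $m\le r+1$.

By the moment–cumulant formula, each piece is a combination of tensors $\mathbb E\bigotimes_lv_{b_l}^{(i_l)}$, where the superscripts label independent copies of $v$. The coefficients have total absolute value at most $(r+1)^{r+1}$. The squared norm of one such tensor is
$$\mathbb E\prod_l\big\langle v_{b_l}^{(i_l)},v_{b_l}'^{(i_l)}\big\rangle\le\alpha^{2r+1-m}\prod_{\text{distinct }b}q_b .$$
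Here we kept one factor for each distinct block and bounded the others by $\alpha$.

There are at most $(r+1)^{2r+1}$ patterns of coincidences in a list. Summing over patterns and blocks gives
$$\|\mathcal K_r\|_F^2\le(r+1)^{4r+3}\max_{1\le m\le r+1}q^m\alpha^{2r+1-m}\le(r+1)^{4r+3}q\,\alpha^r\max(q,\alpha)^r.$$
For $1\le r\le D/2$ we have $(r+1)^{4r+3}\le D^{7r}$. Hence $\mathbb E\|h\|^2\le q\sum_{r\ge0}2^{-r}=2q$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Call a random vector *negligible* if its $\|\cdot\|_{(k)}$ norm is $o_P(1)$. Given $\phi$, put $\nu_i=\Sigma_{ij}(1-\phi_j)\beta_j$ if $i$ is private with owner $j\ne i$, and $\nu_i=0$ otherwise. This vector is the unexplained signal seen by the proxies.

Let $A=5\kappa^2/\sigma_0^2$. Call a random $\phi$ *regular* if

- **(R1)** $\sum_i\phi_i\le Ak$ w.h.p.;
- **(R2)** $\sum_{i\notin N}\phi_i=o_P(k)$;
- **(R3)** $\|\Phi^{1/2}\nu\|=o_P(1)$.

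Condition (R3) says that a proxy is essentially never included without its owner. The start $\phi^0=0$ is regular. We show that if $\phi=\phi^t$ is regular, then (4) and (5) hold and $\phi'=\phi^{t+1}$ is regular.

**Step 1: the linear solve.** Put $u=\beta-\Phi\beta_S\in\mathcal U_0$ and $\Delta=\mu-\beta_S$. Equation (3) becomes
$$(1+\omega)\Delta+(G-I)\Phi\Delta=h,\qquad h=\frac{X^Tr(u)}n-(I-\Phi)\beta_S-\omega\beta_S.\tag{8}$$
Since $\bar u=(I-\Phi)\beta^\circ+\nu$, Lemmas 7 and 9 give
$$h=\nu+\varsigma z/\sqrt n+\text{a negligible vector},$$
where $z=z(u)$ and $\varsigma=\varsigma(u)$.

By (R1), $\|\Phi^{1/2}x\|^2\le\lceil A\rceil\|x\|_{(k)}^2$ for every $x$. By (R2) and (7) with $x=2$,
$$\|\Phi^{1/2}z\|\le\|z_N\|+2\Big(\ell\sum_{i\notin N}\phi_i\Big)^{1/2}+o_P(\sqrt n)=o_P(\sqrt n).$$
With (R3), this gives $\|\Phi^{1/2}h\|=o_P(1)$. Multiplying (8) by $\Phi^{1/2}$ and applying Lemma 8, we obtain
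$$\|\Phi^{1/2}\Delta\|=o_P(1).\tag{9}$$

The first bound in Lemma 8 now shows that $(G-I)\Phi\Delta$ is negligible. Also, $\|\nu\|\le\kappa$ and $\|z\|_{(k)}=O_P(\sqrt n)$, so the factor $1+\omega$ has a negligible effect. Thus (8) yields
$$\mu=\beta^\circ+\nu+\varsigma z_{N^c}/\sqrt n+e,\qquad e\text{ negligible}.\tag{10}$$
The first three terms have disjoint supports.

**Step 2: proof of (4).** We have $b-\beta=\Phi\Delta-u$ and $y-Xb=r(u)-X\Phi\Delta$. By (9), Lemma 8, Lemma 9 and (6), the following hold up to $o_P(1)$:
$$\|b-\beta\|^2=\|b-\beta\|_\Sigma^2=\|u\|^2,\qquad\frac{\|y-Xb\|^2}n=\varsigma^2=\sigma^2+\|u\|^2 .$$
By (9), the sum in (1) equals $\sum_{j\in S}\phi_j(1-\phi_j)\beta_j^2+o_P(1)$. Finally, $\sum_{j\notin S}\phi_j\beta_j^2\le A\eta^2$. This proves (4). It also gives
$$\varsigma\le(1+o_P(1))\hat\sigma,\qquad\sigma_0^2-o_P(1)\le\hat\sigma^2\le1+o_P(1).$$

**Step 3: $\phi'$ satisfies (R2) and (R1).** Write $\tau=\tau_t$, which is of order $k^{-1/2}$. Fix a small $\varepsilon\le1/4$ with $2/\varepsilon$ an integer. By (2), for large $n$,
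$$|\mu_i|\le(1-\varepsilon)\tau\ \Rightarrow\ \phi_i'\le e^{-\varepsilon\ell},\qquad|\mu_i|\ge(1+\varepsilon)\tau\ \Rightarrow\ 1-\phi_i'\le e^{-\varepsilon\ell}.\tag{11}$$
Let $B=\{i:|e_i|>\varepsilon\tau\}$. Since $e$ is negligible, $|B|=o_P(k)$ and $\|e_B\|=o_P(1)$.

For $x\in\{0,\varepsilon,\dots,2\}$, (7) gives
$$\#\{i:|z_i|\ge(x+\varepsilon)\sqrt\ell\}=O_P\big(pe^{-x^2\ell/2}+k/\sqrt\ell\big).$$
For $x=2$ this count is $o_P(k)$. If $i\notin N\cup B$ and $|z_i|<(x+2\varepsilon)\sqrt\ell$, then (10) and (2) give, w.h.p.,
$$\phi_i'\le\min\big\{1,\ e^{(x^2-\lambda+C_\lambda\varepsilon)\ell/2}\big\}.$$
Sum over these finitely many layers, bounding the size of the layer $|z_i|<\varepsilon\sqrt\ell$ by $p$. This gives
$$\sum_{i\notin N}\phi_i'=O_P\big(pe^{-(\lambda-C_\lambda\varepsilon)\ell/2}\big)+o_P(k).$$
Since $p=k\ell e^\ell$ and $\lambda>2$, (R2) follows for small $\varepsilon$.

Next, $\|\beta^\circ+\nu\|^2\le\kappa^2$. So w.h.p. at most $4\kappa^2/\tau^2\le4\kappa^2k/\sigma_0^2$ indices have $|\beta_i^\circ+\nu_i|>\tau/2$. By (11), the other indices in $N$ contribute at most $|B|+|N|e^{-\varepsilon\ell}=o_P(k)$ to $\sum_i\phi_i'$. This proves (R1).

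**Step 4: proof of (5).** It suffices to prove (5) with $2\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. Shared indices of $S$ contribute $o_P(1)$ by Lemma 7. Indices outside $S$ occur w.h.p. only in the second sum, where they contribute at most $A\eta^2$. For the remaining indices, $\mu_j=\beta_j+e_j$.

Suppose that $|\beta_j|\ge(1+2\varepsilon)\tau$. Then either $1-\phi_j'\le e^{-\varepsilon\ell}$, or $j\in B$ and $|e_j|\ge\varepsilon|\beta_j|/(1+2\varepsilon)$. Indices of the second kind have total energy $O(\|e_B\|^2)=o_P(1)$.

Suppose that $|\beta_j|\le(1-2\varepsilon)\tau$. Then either $\phi_j'\le e^{-\varepsilon\ell}$ or $j\in B$. Indices of the second kind have total energy at most $|B|\tau^2=o_P(1)$. This proves (5).

**Step 5: $\phi'$ satisfies (R3).** We must bound $\sum\phi_i'\Sigma_{ij}^2(1-\phi_j')^2\beta_j^2$, summed over private $i$ with owner $j\ne i$. Owners with $|\beta_j|\ge(1+2\varepsilon)\tau$ contribute $o_P(1)$, by Step 4 and $\sum_i\Sigma_{ij}^2\le\kappa^2$.

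Applying (C1) to $2\times2$ principal submatrices gives $|\Sigma_{ij}|\le1-1/\kappa$. For all other owners, and small $\varepsilon$,
$$|\nu_i|\le|\Sigma_{ij}\beta_j|\le(1-1/\kappa)(1+2\varepsilon)\tau\le(1-2\varepsilon)\tau .$$
By (10) and (11), such an $i$ has $\phi_i'\le e^{-\varepsilon\ell}$ unless it lies in $B$. These terms total at most $\kappa^2e^{-\varepsilon\ell}+|B|\tau^2=o_P(1)$. The induction is complete. ∎

### B.2 Proofs of Theorem 2 and Corollary 3

Let $\lambda'=\sqrt{\lambda\lambda_+}$, and write $F^t$ for the $t$-fold iterate of $F$. We claim that, for each fixed $t$,
$$F_{\lambda_-}^t(1)-o_P(1)\le\sigma^2+E_t\le F_{\lambda'}^t(1)+o_P(1).$$
For $t=0$ this is (4). Suppose that it holds at $t$. All iterates are at least $\sigma_0^2$, so for small $\varepsilon$, w.h.p.,
$$(1+\varepsilon)^2\tau_t^2\le\lambda'F^t_{\lambda'}(1)/k,\qquad(1-\varepsilon)^2\tau_t^2\ge\lambda_-F^t_{\lambda_-}(1)/k.$$
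Now (5), and (4) at step $t+1$, give the claim at $t+1$.

Monotonicity gives $F_{\lambda_-}^t(1)\ge T_{\lambda_-}$. The sequence $x_i=F^i_{\lambda'}(1)$ is nonincreasing and stays in $[\sigma_0^2,1]$. By the choice of $t$, some $i<t$ has $\lambda_+x_{i+1}\ge\lambda'x_i$. Then
$$F_{\lambda_+}(x_{i+1})\ge F_{\lambda'}(x_i)=x_{i+1},$$
so $x_t\le x_{i+1}\le T_{\lambda_+}$. This proves Theorem 2.

For Corollary 3, take $\lambda<\lambda_+<2(1+\varepsilon)$. Suppose that some nonzero entry satisfies $a_r^2\le\lambda_+T_{\lambda_+}/k$, and take the largest such entry. The fixed-point equation gives $T_{\lambda_+}=\sigma^2+\sum_{|a_i|\le|a_r|}a_i^2$. Hence $n\le\lambda_+n^*/2$, a contradiction. It follows that $T_{\lambda_+}=\sigma^2$, and that every nonzero entry has $a_r^2>2\sigma_0^2/k$.

For large fixed $t$, Theorem 2 and (4) now give $\|b^t-\beta\|=o_P(1)$ and $\sum_j(1-\phi_j^t)\beta_j^2=o_P(1)$. Therefore $\sum_{\beta_j\ne0}(1-\phi_j^t)=o_P(k)$ and $\|\nu\|=o_P(1)$. By (10), all but $o_P(k)$ irrelevant indices in $N$ have $|\mu_i^t|\le\tau_t/2$. Together with (11) and (R2), this gives $\sum_{\beta_j=0}\phi_j^{t+1}=o_P(k)$. ∎

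### B.3 Proof of Theorem 4

We reveal information until the posterior is nearly a product measure and $f$ is a polynomial in a matrix $W$ as in Lemma 10. The loss is nonnegative, so we may discard values of the revealed information whose total probability tends to zero.

Fix $\lambda_1\in(\lambda_0,2)$, and put
$$\varepsilon=\frac{1-\lambda_1/2}3,\qquad\varrho=e^{-\varepsilon\ell},\qquad\vartheta=\varrho^{1/4},\qquad M=\vartheta^{-1/4},\qquad T=T_{\lambda_0}.$$

**Step 1: restriction to weakly correlated columns.** Call an entry *weak* if $a_r^2\le\lambda_0T/k$. The weak entries have total energy $T-\sigma^2$.

Reveal the set $P$ of Lemma 6. Reveal also the position and value of each nonzero coefficient that is not weak or lies outside $P'$. Let $\Omega$ be $P'$ with the revealed positions removed. W.h.p.,
$$p_0:=|\Omega|=(1+o(1))\varrho p,\qquad\|\Sigma_{\Omega\Omega}-I\|\le\vartheta,\qquad\|\beta_\Omega\|^2=T-\sigma^2-o(1).$$
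Conditionally, $\beta_\Omega$ is a uniform arrangement of known values, and $\beta_{\Omega^c}$ is known.

Reveal the residual $X_{\Omega^c}-X_\Omega\Sigma_{\Omega\Omega}^{-1}\Sigma_{\Omega\Omega^c}$, which is independent of $(X_\Omega,\xi,\beta_\Omega)$. Then $f$ is a polynomial of degree at most $D$ in $X_\Omega$ and $y'=X_\Omega\beta_\Omega+\sigma\xi$.

It suffices to bound the Euclidean error of such polynomials for estimating $\beta_\Omega$. This is clear for the first loss. For the second, let $\tilde f=\Sigma_{\Omega\Omega}^{-1}[\Sigma(f-\beta_{\Omega^c})]_\Omega$. Projecting in the $\Sigma$-inner product onto vectors supported on $\Omega$ gives
$$\|f-\beta\|_\Sigma^2\ge(1-\vartheta)\|\tilde f-\beta_\Omega\|^2.$$

**Step 2: splitting the experiment.** Write $X_\Omega=\sqrt{1-\vartheta}\,X'+X''$, where $X'$ is standard Gaussian and $X''$ is independent of it. The rows of $X''$ have covariance $\Sigma_{\Omega\Omega}-(1-\vartheta)I$, which lies between $0$ and $2\vartheta I$.

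Split the noise into independent parts with variances $\sigma^2-\sqrt\vartheta$ and $\sqrt\vartheta$. Put
$$T'=(1-\vartheta)\|\beta_\Omega\|^2+\sigma^2-\sqrt\vartheta=T-o(1),\qquad v=\sqrt{(1-\vartheta)/T'}\,\beta_\Omega,\qquad\delta=1-\|v\|^2.$$
Then $y'=\sqrt{T'}\,y_1+y_2$, where
$$y_1=X'v+\sqrt\delta\,\xi',\qquad y_2=X''\beta_\Omega+\vartheta^{1/4}\xi''$$
and $\xi',\xi''$ are independent standard Gaussian vectors. The two experiments are independent given $v$. For large $n$, $\delta\ge\sigma_0^2/2$ and $nv_j^2\le(\lambda_0+o(1))\ell$.

Reveal $y_1$, which is standard Gaussian and independent of $v$. W.h.p., $R=\|y_1\|=(1+o(1))\sqrt n$. Rotate the rows of $X'$ so that the first becomes $g=X'^Ty_1/R$, and call the other rows $W$. Given $(v,y_1)$, we have $g\sim N(Rv,I-vv^T)$. The rows of $W$ are independent of $g$ and i.i.d. $N(0,I-vv^T)$.

**Step 3: hiding the weak coefficients.** Let $\Lambda=e^{\lambda_1\ell/2}$, and note that
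$$\zeta:=Mn\Lambda/p_0=O(Me^{-2\varepsilon\ell})=O(1/M).$$
Partition $[-\sqrt{\lambda_1\ell},\sqrt{\lambda_1\ell}]$ into intervals, called *bins*, each with standard normal measure between $M/p_0$ and $2M/p_0$. Each bin has length at most $6M\Lambda/p_0=6\zeta/n$.

Say that index $i$ lies in a bin if $g_i$ does. Call a nonzero coordinate *hidden* if it lies in a bin containing no other nonzero coordinate and between $M/2$ and $4M$ zero coordinates.

Given $v$, the density of $g$ is at most $\delta^{-1/2}$ times that of $N(Rv,I)$. Under the latter law, a given nonzero coordinate can fail to be hidden in three ways.

- It lies outside all bins. This has probability at most $2\exp\{-(\sqrt{\lambda_1}-\sqrt{\lambda_0}-o(1))^2\ell/2\}$.
- Another nonzero coordinate lies in its bin. On the bins, any shifted normal density is at most $\Lambda$ times the standard one, so this has probability at most $2\zeta$.
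- The number of zero coordinates in its bin is out of range. By Chebyshev's inequality, this has probability $O(1/M)$.

Hence w.h.p. the coordinates that are not hidden have total energy at most $e^{-c_1\ell}$, for some $c_1>0$.

Reveal $g$, and the positions and values of the nonzero coordinates that are not hidden. For each hidden coordinate, reveal its value and its bin. The compatible vectors $v$ form a product set, in which each hidden value may occupy any index in its bin. The prior is uniform on this set, and the likelihood is proportional to
$$\exp\{-(R-\langle v,g\rangle)^2/(2\delta)\}.$$

Since $\|v\|_1\le\sqrt n$, the quantity $\langle v,g\rangle$ varies by at most $6\zeta/\sqrt n$ over the product set. At the true vector, $R-\langle v,g\rangle=\delta R+O_P(1)=O_P(\sqrt n)$. The log-likelihood therefore varies by $O_P(\zeta)=o_P(1)$. So w.h.p. the posterior is within a factor $1+o(1)$ of the uniform law at every point of the set.

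**Step 4: the second experiment.** Let $H$ be the set of indices in the bins of hidden coordinates. It is independent of $X''$, and $|H|\le5Mn$. So w.h.p. $\|X''_H\|^2\le C\vartheta Mn$ for a constant $C$.

Reveal $X''$. After subtracting a known vector and dividing by $\vartheta^{1/4}$, the observation $y_2$ becomes $Qv_H+\xi''$. Here $Q$ is known, and
$$\|Q\|^2\le2C\sqrt\vartheta\,Mn=2Cn/M=:\chi^2.$$
This observation can be realized as $Q\psi/\chi$ plus independent $N(0,I-QQ^T/\chi^2)$ noise, where $\psi=\chi v_H+N(0,I)$. Reveal $\psi$ and this extra noise.

The posterior of $v$ is now within a factor $1+o(1)$ of a product law $\Pi$. Under $\Pi$, a hidden value $w$ occupies index $i$ of its bin with probability $\pi_i\propto e^{\chi w\psi_i}$.

If the bin contains $m\ge M/2$ indices and $\bar\psi$ is the average of $\psi$ over them, the arithmetic–geometric mean inequality gives
$$\sum_i\pi_i^2\le m^{-2}\sum_ie^{2\chi w(\psi_i-\bar\psi)}.$$
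Since $\chi^2w^2=O(\ell/M)\to0$, the right side has mean $O(1/M)$.

**Step 5: conclusion.** Take as blocks the bins of the hidden coordinates and the remaining single coordinates. For the law $\Pi$, the parameter $q$ of Lemma 10 is the energy that is not hidden plus the sum of $w^2\sum_i\pi_i^2$ over hidden values. By Steps 3 and 4, w.h.p. $q\le e^{-c_2\ell}$ for some $c_2>0$. We may take $\alpha=2\ell/n$.

Given everything revealed, the estimator is a polynomial of degree at most $D$ in $W$, and the law of $W$ given $v$ is unchanged. With $c=c_2/8$, our assumptions give $D^7n\alpha\max(q,\alpha)\to0$.

The posterior dominates $(1-o(1))\Pi$. By Lemma 10, the conditional error for estimating $v$ is therefore at least $(1-o(1))(\|v\|^2-2q)$. Rescaling to $\beta_\Omega$ gives $T-\sigma^2-o(1)$. ∎

### B.4 Proof of Theorem 5

Here $k/h\to12C$, $\rho^2>0.86$, $n=o(\ell^2)$ and $\log p=(1+o(1))\ell$. Put $m=1$ if $\lambda\le5$, and $m=2$ otherwise. Since $m<\lambda/2$, we can fix $m'>m$ and $\varepsilon,c>0$ with
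$$m'/(1-\varepsilon)<\lambda/2-c.$$

W.h.p. no pair contains two nonzero coefficients. Let $J$ be the union of the $s$ pairs that contain one. Each such pair consists of a *signal*, with coefficient $A$, and a *proxy*. The limit of $kA^2$ is $4.8C$ for the large coefficients and $1.2C$ for the small ones.

For $j\notin J$, let $\chi_j$ be the length of the projection of $X_j$ onto the span of $(X_J,\xi)$. Then $\chi_j^2$ is chi-squared with $2s+1=o(\log p)$ degrees of freedom. W.h.p.:

- the normalized Gram matrix of $(X_J,\xi)$ is within $o(s^{-1/2})$ of its mean in operator norm, since $s^2=o(n)$;
- $\max_j\|X_j\|^2\le2n$;
- $\sum_{j\notin J}e^{(1-\varepsilon)\chi_j^2/2}\le p^{1+o(1)}$, by Markov's inequality.

We work on this event. All $o(1)$ terms below are uniform over the sweeps. We show by induction over single updates that, for some $d=d_n\to0$:

1. In every pair in $J$, $(\mu_{\rm proxy},\mu_{\rm signal})/A$ lies in $[-d,\rho+d]\times[-d,1+d]$.
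2. Outside $J$, $|\mu_j|\le1$ and $\phi_j\le\bar\phi_j:=\exp(1-L/2+m'\chi_j^2/2)$.

Both statements hold initially. By the third property of our event,
$$\sum_{j\notin J}\bar\phi_j\le e^{1-L/2}\Big(\sum_{j\notin J}e^{(1-\varepsilon)\chi_j^2/2}\Big)^{m'/(1-\varepsilon)}\le p^{-c}.$$

**Updates inside $J$.** Under the induction hypothesis, $\|b-\beta\|=O(1)$ and $\|b_{J^c}\|_1\le p^{-c}$. The updates therefore read
$$\mu_{\rm proxy}=\rho(A-b_{\rm signal})+o(A),\qquad\mu_{\rm signal}=A-\rho\,b_{\rm proxy}+o(A).$$
Choose $d$ so that both error terms are at most $(1-\rho)dA$. The box contains zero, so it also contains the corresponding entries of $b/A$. The updates then preserve statement 1.

The squared prediction error of a pair with coefficients $A(x_1,x_2)$ is
$$A^2\{x_1^2+(x_2-1)^2+2\rho x_1(x_2-1)\}.$$
This function is convex and is at most $A^2$ at the corners of $[0,\rho]\times[0,1]$. Up to $o(1)$, formula (1) equals $\sigma^2$ plus the sum of the variational means of these errors. With $r_J=y-X_Jb_J$, it follows that
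$$\tfrac12-o(1)\le\hat\sigma^2\le1+o(1),\qquad\|r_J\|^2/n\le1+o(1).\tag{12}$$
Consequently, $1-\phi_j$ is exponentially small in $\ell$ when $k\mu_j^2$ exceeds $\lambda$ by a fixed margin. Likewise, $\phi_j$ is exponentially small when $k\mu_j^2$ is below $\lambda/2$ by a fixed margin.

Call a pair *loud* if $\lim\rho^2kA^2>\lambda$. If the proxy of a loud pair is visited first, it enters with mean $(\rho+o(1))A$. The signal then has
$$k\mu_{\rm signal}^2\le4.8C(1-\rho^2)^2+o(1)\le0.8+o(1)<\lambda/2,$$
so it is rejected. Every later sweep repeats these two updates.

If the signal of a loud pair is visited first, it enters and stays, and the proxy is rejected. In either order, the pair's contribution to $\|r_J\|^2/n$ drops once and then remains constant up to $o(A^2)$.

**Updates outside $J$.** If $\lambda\le5$, every pair is loud, since $1.2C\rho^2>5$. The residual $\|r_J\|^2/n$ then never increases by more than $o(1)$, so it is at most $(1+o(1))\hat\sigma^2$. If $\lambda>5$, we use (12) instead. In both cases,
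$$\|r_J\|^2/(n\hat\sigma^2)\le m+o(1).$$
Since $r_J$ lies in the span of $(X_J,\xi)$, every update outside $J$ satisfies
$$\sqrt n\,|\mu_j|/\hat\sigma\le\chi_j\sqrt{m+o(1)}+O(\sqrt n\,p^{-c}).$$
We have $\sqrt n\,p^{-c}\to0$ and $\max_j\chi_j^2=O(\log p)=o(n)$. Statement 2 is therefore preserved, and the induction is complete.

**Conclusion.** If $\lambda\le3C$, all $h$ pairs with a large coefficient are loud. W.h.p. the proxy comes first in $(1/2+o(1))h$ of them, and their signals are never admitted.

If $\lambda>3C$, statement 1 gives $k\mu_j^2\le1.2C+o(1)<\lambda/2$ for all $h$ small signals, so none of them is ever admitted. In both cases, at least $(1/4-o(1))s$ relevant variables are missed after every sweep. ∎

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*.

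Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57.

Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* 37.

Carbonetto, P. and Stephens, M. (2012). Scalable variational inference for Bayesian variable selection in regression, and its accuracy in genetic association studies. *Bayesian Anal.* 7.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* 50.

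Huang, X., Wang, J. and Liang, F. (2016). A variational algorithm for Bayesian variable selection. arXiv:1602.07640.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* 40.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Ormerod, J. T., You, C. and Müller, S. (2017). A variational Bayes approach to variable selection. *Electron. J. Stat.* 11.

Pati, D. (2026). Stability of sequential and parallel coordinate ascent variational inference. arXiv:2603.20929.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49.

Ray, K. and Szabó, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. *J. Amer. Statist. Assoc.* 117.

Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. *J. ACM* 54.

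Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

Takeuchi, K. (2024). Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.
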